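\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Bounding Multi-Target Attacks on Pure DP and DP-SGD\\ by Imputation from a Random Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversary-aware bounds for differential privacy (DP) compare an attack with a prior guess, and they assume independent records. We remove this assumption for pure DP and for DP-SGD by comparing the attack with \emph{imputation}: guessing held-out records from a random fraction $s$ of the others, without seeing the release. For every attack whose score is an average of per-record scores in $[0,1]$, we construct one imputer, not necessarily efficient, that competes with it on every dataset. Consequently, under any joint prior, the attack's success $a$ and the best imputation success $b$ satisfy
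\[
\kl_+\Big(a\,\Big\|\,\tfrac{e^\eps b}{1-b+e^\eps b}\Big)\le \tfrac{\eps(1-s)}{s}\ \text{ for $\eps$-DP},\qquad
\kl_+(a\|b)\le \tfrac{2\mu^2}{s^2}\ \text{ for DP-SGD}.
\]
Here $\kl_+$ is the one-sided binary relative entropy, and $\mu$ is an explicit Gaussian-type privacy parameter that includes amplification by Poisson sampling. For large datasets, the first bound determines the worst-case value of $\kl_+(a\|b)$ within a factor $1/(1-s)$, and the second does so for full-batch training within a factor $4e/(1-s)$. The restriction on the mechanism is necessary. For every $s<1$, a Gaussian DP mechanism can reveal an entire dataset on which imputation fails, and for $(\eps,\delta)$-DP this becomes possible at the sharp threshold $\log(1/\delta)\sim\eps(1-s)n$, where $n$ is the number of records.
\end{abstract}

\section{Introduction}

A practitioner who deploys differential privacy (DP)~\cite{dmns} wants to know how many people an attacker could harm. Swanberg, Annamalai, Hayes, Balle and Smith~\cite{swanberg} give a general answer for independent records. For pure $\eps$-DP, a guess that succeeds on a target with prior probability $b$ succeeds after the release with probability at most
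\[
\beta_\eps(b)=\frac{e^\eps b}{1-b+e^\eps b},
\]
and the number of successes is dominated by a sum of independent Bernoulli variables. Their framework covers membership inference, attribute inference and reconstruction, and it treats independence as a requirement of DP itself.

Real records are dependent. Relatives share genes, colleagues quote each other's emails, and a census publishes some totals exactly. Under such dependence a private release can improve on the prior guess for nearly everyone~\cite{nfl}. The usual defense is that this improvement is \emph{statistical inference}, meaning that the attacker has only learned facts about the population. The formal version of that defense compares the attacker with someone who sees the mechanism run on \emph{all} the other records~\cite{ks}. Such a baseline can contain much more than population facts. If an exact total is public, for example, the other records determine the target.

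A more demanding test of a population fact is whether a random poll would have found it. This suggests a question that can be asked for any data distribution:
\begin{quote}
\emph{Can an attack on a private release do much better than imputation from a random sample of other people?}
\end{quote}
Jayaraman and Evans~\cite{je} studied a version of this question experimentally for attribute inference. We answer it for all attacks with a bounded decomposable success metric. The answer is no for pure DP and for DP-SGD, with different rates. It is yes for general Gaussian DP, and for approximate DP unless $\delta$ is exponentially small in the dataset size.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Reference} & \textbf{Assumption on the records} & \textbf{What the baseline may use}\\
\midrule
Steinke et al.~\cite{snj} & independent membership bits & the prior\\
Swanberg et al.~\cite{swanberg} & independent & the prior\\
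Ghosh and Kleinberg~\cite{gk} & positively affiliated, or bounded influence & the prior\\
Kontorovich et al.~\cite{kss} & small Gibbs dependence & the prior\\
Kasiviswanathan and Smith~\cite{ks} & none & a release on all other records\\
\midrule
\textbf{Ours} (pure DP, DP-SGD) & none & a random fraction $s$ of the others\\
\bottomrule
\end{tabular}
\caption{Assumptions and baselines of guarantees derived from DP (see Appendix~\ref{app:related}). Our guarantee concerns the average success over targets.}
\end{table}

\subsection{Our Contributions}

Write $a$ for the attack's expected average score over the $n$ records, and $b$ for that of an imputer that polls each other record with probability $s$. Our imputers have unbounded running time.

\paragraph{Pure DP Without Independence.} For every prior, $\kl_+(a\|\beta_\eps(b))\le\eps(1-s)/s$ for the best imputer (Theorem~\ref{thm:pure}). At $s=1$ this reads $a\le\beta_\eps(b)$. The right side is therefore the whole price of withholding a fraction $1-s$ of the records from the baseline. The underlying statement holds on every fixed dataset, with exponential tails.

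\paragraph{DP-SGD Without Independence.} For adaptive, Poisson-sampled Gaussian sums with parameter $\mu$ (Definition~\ref{def:sum}), we prove $\kl_+(a\|b)\le2\mu^2/s^2$, and one imputer achieves $b\ge a-\mu/s$ on every dataset (Theorem~\ref{thm:sgd}). Up to a constant, this is what group privacy would give if dependence were confined to groups of size $1/s$. It holds in any dimension and when all iterates are released.

\paragraph{Tightness.} As $n\to\infty$, some prior and $\eps$-DP mechanism attain any pair with $\kl(a\|b)<\eps(1-s)/s$. One round of Gaussian sums attains any pair with $\kl(a\|b)<\mu^2(1-s)/(2es^2)$ (Theorem~\ref{thm:tight}). We also locate the value of $\eps$ at which complete reconstruction of $q$-valued secrets becomes possible while imputation does no better than chance. It is $s\log q$, up to an error that vanishes as $q$ grows.

\paragraph{Where the Guarantee Ends.} A general Gaussian DP mechanism can have $a\to1$ and $b\to0$. For $(\eps,e^{-\rho n})$-DP this is possible when $\rho<\eps(1-s)$ and impossible when $\rho>\eps(1-s)$ (Theorems~\ref{thm:approx} and~\ref{thm:fail}). In particular, our DP-SGD bound cannot be deduced from a Gaussian DP guarantee.

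\paragraph{Imputation Is the Right Baseline.} Over a fixed finite record domain, the attack success that remains as $\eps\to0$ or $\mu\to0$ equals the imputation success that remains as $s\to0$, where $n\to\infty$ is taken first (Theorem~\ref{thm:converse}).

\section{Background}

A dataset is $x\in\X^n$. The record domain $\X$ is finite, and its size does not enter our upper bounds. Logarithms are natural. A mechanism $\M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\M(x)\in E]\le e^\eps\Pr[\M(x')\in E]+\delta$ for all events $E$ and all $x,x'$ that differ in one record. It is \emph{$\eps$-DP} if $\delta=0$; we always take $\eps>0$. It is \emph{$\mu$-GDP} if testing $\M(x)$ against $\M(x')$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. Adding $\mathcal N(0,\mu^{-2}I)$ to a query of Euclidean sensitivity one is $\mu$-GDP~\cite{drs}.

\begin{definition}[Noisy-sum mechanism]\label{def:sum}
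Fix a sampling rate $\gamma\in(0,1]$, a noise level $\sigma>0$ and a number of rounds $T$. The mechanism releases $Y_1,\dots,Y_T$, where
\[
Y_r=\sum_{i=1}^n B_{r,i}\,g_{r,i}(x_i;Y_{<r})+\sigma N_r .
\]
The $g_{r,i}$ are measurable maps into the unit ball of $\mathbb R^d$, and the variables $B_{r,i}\sim\mathsf{Bernoulli}(\gamma)$ and $N_r\sim\mathcal N(0,I_d)$ are independent. Its \emph{parameter} $\mu$ is given by
\[
\mu^2=\frac{T}{\sigma^2}\min\{\gamma,\ \gamma^2e^{1/\sigma^2}\}.
\]
\end{definition}

DP-SGD with Poisson sampling~\cite{abadi} and Gaussian noisy marginals are post-processings of noisy-sum mechanisms. When $\gamma=1$, the mechanism is $2\mu$-GDP. In general $\mu$ is at most $\sqrt{1+\sigma^{-2}}$ times the usual central-limit parameter $\gamma\sqrt{T(e^{1/\sigma^2}-1)}$ of DP-SGD~\cite{bu}.

Let $\kl(a\|b)$ be the relative entropy between Bernoulli distributions with means $a$ and $b$. Put
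\[
\psi_\lambda(b)=\log\big(1+(e^\lambda-1)b\big),\qquad \kl_+(a\|b)=\sup_{\lambda>0}\{\lambda a-\psi_\lambda(b)\}.
\]
Then $\kl_+(a\|b)$ equals $\kl(a\|b)$ if $a\ge b$ and is zero otherwise. Both $\psi_\lambda$ and $\beta_\eps$ are increasing and concave, and Hoeffding's lemma gives $\psi_\lambda(b)\le\lambda b+\lambda^2/8$.

\subsection{Threat Modeling}

We follow the attack model of~\cite{swanberg}. An \textbf{adversary} $\A$ maps the release to a guess $z$, possibly at random. A \textbf{decomposable metric} is
\[
\Ls(x,z)=\frac1n\sum_{i=1}^n\ell_i(x_i,z),\qquad \ell_i(x_i,z)\in[0,1].
\]
For example, $\ell_i$ may indicate a correct membership bit, a correct attribute, or that some entry of a list $z$ is close to $x_i$. A \textbf{prior} $\D$ is \emph{any} distribution on $\X^n$. Side information is handled by fixing its value and giving it to both the adversary and the baseline.

\section{Our Imputation Framework}

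\subsection{The Imputation Game}

A \emph{poll at rate $s$} is a pair $(S,x_S)$, where $S$ contains each index independently with probability $s$. An \emph{imputer} $\I$ is a randomized map from polls to guesses. It may depend on the descriptions of $\M$, $\A$ and $\Ls$. It never sees the release, and it is scored only on records it has not seen. On a dataset $x$, the attack and the imputer have success
\[
a(x)=\E\,\Ls\big(x,\A(\M(x))\big),\qquad
b(x)=\frac1n\sum_{i=1}^n\E\,\ell_i\big(x_i,\ \I(S\setminus i,\,x_{S\setminus i})\big).
\]
For a prior $\D$, let $a(\D)=\E_{X\sim\D}\,a(X)$, and define the \emph{imputation baseline} $b_s(\D)=\sup_\I\E_{X\sim\D}\,b(X)$. It is nondecreasing in $s$, because an imputer can discard records. For a product prior the poll carries no information about the target, so $b_s(\D)$ is at most the best a priori success
\[
b^*(\D)=\frac1n\sum_i\sup_z\E\,\ell_i(X_i,z).
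\]

\subsection{Bounding Pure DP Mechanisms}

\begin{theorem}\label{thm:pure}
Let $\M$ be $\eps$-DP and $s\in(0,1]$. Fix an adversary and a decomposable metric. For every $\lambda>0$ there is an imputer at rate $s$ such that, on every dataset $x$,
\begin{equation}\label{eq:pure}
\lambda a(x)-\psi_\lambda\big(\beta_\eps(b(x))\big)\le\frac{\eps(1-s)}{s}.
\end{equation}
For each $x$ and $u>0$, with probability at least $1-e^{-un}$, the same inequality holds for the realized score $\Ls(x,\A(\M(x)))$ in place of $a(x)$, with $u/s$ added to the right side. Moreover:
\begin{enumerate}
\item[(i)] If $s<1$, one imputer satisfies $a(x)\le\beta_\eps(b(x))+\sqrt{\eps(1-s)/(2s)}$ for all $x$.
\item[(ii)] For every prior, $\kl_+\big(a(\D)\,\|\,\beta_\eps(b_s(\D))\big)\le\eps(1-s)/s$. In particular, $\kl_+\big(a(\D)\|b_s(\D)\big)\le\eps/s$.
\end{enumerate}
\end{theorem}

The imputer is chosen before the dataset and needs no prior. It gives each possible release the smallest likelihood that the release has under any completion of the poll. It then favors releases whose guesses score well on the polled records, and runs the attack on a release drawn with these weights. Appendix~\ref{app:pure} contains the proof.

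For a product prior, taking $s=1$ gives $a\le\beta_\eps(b^*)$, which is the expected-success consequence of the pure DP bound in~\cite{swanberg}. For a dependent example, suppose that nine-digit secrets cannot be guessed better than chance from a random half of the other records. Then no attack on a $1$-DP release recovers more than $6.3\%$ of them in expectation. This holds even if each secret is a deterministic function of all the others.

\subsection{Bounding DP-SGD}

\begin{theorem}\label{thm:sgd}
Let $\M$ be a noisy-sum mechanism with parameter $\mu$, and let $s\in(0,1]$. Fix an adversary and a decomposable metric. For every $\lambda>0$ there is an imputer at rate $s$ such that, on every dataset $x$,
\[
\lambda a(x)-\psi_\lambda(b(x))\le\frac{2\mu^2}{s^2}.
\]
For each $x$ and $u>0$, with probability at least $1-e^{-un}$, the same inequality holds for the realized score, with right side $2(\mu+\sqrt u/\sigma)^2/s^2+2u/s$. Moreover:
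\begin{enumerate}
\item[(i)] One imputer satisfies $a(x)\le b(x)+\mu/s$ for all $x$.
\item[(ii)] For every prior, $\kl_+\big(a(\D)\|b_s(\D)\big)\le2\mu^2/s^2$.
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:sgd}) uses half of the poll to build a surrogate dataset, in which each polled record is copied about $2/s$ times. The surrogate differs from $x$ in most positions, so group privacy suggests a divergence of order $n^2$ between the two training runs. Lemma~\ref{lem:dup} shows that the expected divergence is at most $n\mu^2/s$. The difficulty is to keep the amplification by sampling when the gradients of different records overlap arbitrarily.

The theorem also covers an analyst whose product prior is only approximately correct.

\begin{corollary}\label{cor:misspec}
For a noisy-sum mechanism, any true prior $\D$ and any product prior $\D'$,
\[
a(\D)\le b^*(\D')+2\mu+\sqrt{\KL(\D\|\D')/n}.
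\]
\end{corollary}

\subsection{Bounding Approximate DP}

\begin{theorem}\label{thm:approx}
Fix $0\le t<s\le1$, $\lambda>0$ and $\rho>\eps(1-t)$. For every $(\eps,e^{-\rho n})$-DP mechanism, adversary and decomposable metric, there is an imputer at rate $s$ such that, on every dataset $x$,
\[
\lambda a(x)-\psi_\lambda(b(x))\le\frac{\eps(1-t)}{s-t}+o(1).
\]
The last term tends to zero as $n\to\infty$ and depends only on $n,\eps,\rho,s,t,\lambda$.
\end{theorem}

A suitable $t$ exists exactly when $\rho>\eps(1-s)$. This requires a far smaller $\delta$ than is used in practice, and Theorem~\ref{thm:fail} shows that the exponent cannot be lowered.

\section{Tightness of Our Bounds}

Fix $s\in(0,1)$. A pair $(a,b)$ is \emph{attainable} by a class of mechanisms if, for every $\xi>0$ and all large $n$, there are a record domain, a prior $\D$, a mechanism in the class, an adversary and a decomposable metric with $a(\D)\ge a-\xi$ and $b_s(\D)\le b+\xi$. The proofs for this section are in Appendix~\ref{app:tight}.

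\subsection{Matching Attacks}

\begin{theorem}\label{thm:tight}
Let $0<b<a\le1$.
\begin{enumerate}
\item[(i)] If $\kl(a\|b)<\eps(1-s)/s$, then $(a,b)$ is attainable by $\eps$-DP mechanisms.
\item[(ii)] If $\kl(a\|b)<\mu^2(1-s)/(2es^2)$, then $(a,b)$ is attainable by noisy-sum mechanisms with parameter $\mu$ and $T=\gamma=1$.
\item[(iii)] Let $q\ge2$ be an integer. If $\eps>s\log q-\log(1-q^{s-1})$, then $(1,1/q)$ is attainable by $\eps$-DP mechanisms, with $\X=[q]$ and the exact-match metric. If $\eps<s\log q$, it is not attainable.
\end{enumerate}
\end{theorem}

\paragraph{Two Different Rates.} Fix $s$ and let the privacy parameter be small. The largest possible gap $a-b$ is then of order $\sqrt\eps$ for pure DP and of order $\mu$ for noisy sums. On dependent data, the additive structure of DP-SGD gives quadratically better protection than pure DP alone.

\paragraph{Calibrating Epsilon.} For independent uniform nine-digit secrets, Swanberg et al.\ find that $\eps=17.8$ keeps the attacker's advantage near $0.05$. Suppose instead that we know only that a random half of the records gives no help in guessing the rest. By (iii), complete reconstruction then becomes possible at $\eps\approx10.36$, and the upper and lower estimates of this threshold differ by less than $10^{-4}$.

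\subsection{Mechanisms That Defeat Imputation}

\begin{theorem}\label{thm:fail}
The pair $(1,0)$ is attainable, with the exact-match metric,
\begin{enumerate}
\item[(i)] by $(\eps,e^{-\rho n})$-DP mechanisms, for every $\rho<\eps(1-s)$; and
\item[(ii)] by $\mu$-GDP mechanisms, for every $\mu>0$.
\end{enumerate}
In (ii), the mechanism adds Gaussian noise to one vector-valued query, and the prior has relative entropy $O(\sqrt n\log^{3/2}n)$ with respect to a uniform product prior, for fixed $\mu$.
\end{theorem}

Thus both Theorem~\ref{thm:sgd} and Corollary~\ref{cor:misspec} fail if the sums are replaced by general queries of bounded sensitivity.

\subsection{The Baseline Cannot Be Weakened}

Over a fixed record domain, a private release can reproduce whatever a sufficiently sparse poll achieves.

\begin{theorem}\label{thm:converse}
Let $|\X|=m$. Fix a decomposable metric and an imputer at rate $s$. There are attacks on an $\eps$-DP mechanism and on a noisy-sum mechanism with parameter $\mu$ that satisfy, respectively,
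\[
a(x)\ge(1-s)b(x)-\frac{2s\log m}{\eps},\qquad
a(x)\ge(1-s)b(x)-\frac{\sqrt{2sm\log m}}{\mu}
\]
for every $x$. Now take any sequence of priors $\D_n$ on $\X^n$ and decomposable metrics. Let $A_n(\eps)$ be the supremum of $a(\D_n)$ over attacks on $\eps$-DP mechanisms, and let $A'_n(\mu)$ be the supremum over attacks on noisy-sum mechanisms with parameter at most $\mu$. Then
\[
\lim_{\eps\to0}\limsup_{n}A_n(\eps)=\lim_{\mu\to0}\limsup_{n}A'_n(\mu)=\lim_{s\to0}\limsup_{n}b_s(\D_n).
\]
\end{theorem}

This characterizes the populations on which strong privacy, in either class, limits a given decomposable attack to its a priori success. They are the populations on which sparse polls are limited to that success, whether or not the records are independent.

\section{Conclusion}

For pure DP and DP-SGD, the claim that private releases enable only statistical inference has a quantitative form that needs no assumption on the data distribution. Every decomposable attack is matched, up to an explicit loss, by imputation from a random sample. The corresponding claim is false for general Gaussian DP and for approximate DP with conventional $\delta$.

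\paragraph{Limitations and Future Work.} Our imputers need not be efficient. We do not determine the exact attainable region: there is a factor $1/(1-s)$ between our bounds on $\kl(a\|b)$ for pure DP, and a factor $4e/(1-s)$ for noisy sums. The latter lower bound uses full batches. The additive bound $\mu/s$ is informative only for small $\mu$, and for larger $\mu$ the relative-entropy bound is informative only when the baseline is small. Our worst-case priors come from codes, so natural priors may admit much stronger bounds. We do not treat non-decomposable metrics or shuffled batches.

\paragraph{Broader Impacts.} The guarantee is an average over records and adds no protection for any particular person beyond DP itself. An inference that a poll could have made can still be harmful. Also, testing one imputation method gives only a lower estimate of $b_s(\D)$, whereas certifying a low absolute risk requires an upper estimate.

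\appendix

\section{Pure DP Proofs}\label{app:pure}

In all upper bounds we append the adversary's coins to the release $y$. This affects neither the privacy guarantee nor any likelihood ratio. With $x$ fixed, we write $\ell_i(y)$ for $\ell_i(x_i,\A(y))$ and $\Ls(y)$ for the average of these scores. An imputer can evaluate the function $\ell_j$ whenever it has polled record $j$.

\begin{lemma}[Exponential weights]\label{lem:ew}
Let $\nu$ be a measure on releases with total mass in $(0,1]$. Let the indices in $J\subseteq[n]$ have distinct times $\tau_j$. For $i\in J$, let $P_i$ be the probability measure proportional to $\nu\cdot\exp(\lambda\sum_{j\in J:\,\tau_j<\tau_i}\ell_j)$. Then for every probability measure $Q\ll\nu$,
\[
\sum_{i\in J}\psi_\lambda(\E_{P_i}\ell_i)\ \ge\ \log\int e^{\lambda\sum_{i\in J}\ell_i}\,d\nu\ \ge\ \lambda\sum_{i\in J}\E_Q\ell_i-\E_Q\log\frac{dQ}{d\nu}.
\]
\end{lemma}

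\begin{proof}
Since $e^{\lambda\ell}\le1+(e^\lambda-1)\ell$ on $[0,1]$, the $i$th term on the left is at least $\log\E_{P_i}e^{\lambda\ell_i}$. These logarithms telescope to the middle expression minus the logarithm of the mass of $\nu$, and that mass is at most one. The second inequality is Jensen's.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $m_x$ be the density of $\M(x)$ with respect to a common dominating measure. For $R\subseteq[n]$ define the lower envelope
\[
\nu_R(y)=\min\{m_{x'}(y):x'_R=x_R\},
\]
which depends on $x$ only through $x_R$. Almost everywhere,
\begin{equation}\label{eq:env}
e^{-\eps(n-|R|)}m_x\le\nu_R\le m_x,\qquad \nu_{R\setminus i}\le\nu_R\le e^\eps\nu_{R\setminus i}.
\end{equation}
The first inequality is group privacy, and the middle two follow from the definition. For the last, take any $x'$ that agrees with $x$ on $R\setminus i$, and change its $i$th record to $x_i$. The resulting $x''$ satisfies $\nu_R\le m_{x''}\le e^\eps m_{x'}$.

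\emph{The imputer.} Given $(R,x_R)$, draw independent uniform times $\tau_j\in[0,1]$ for $j\in R$, and one more uniform time $\tau$. Draw $y$ with density proportional to $\nu_R\exp(\lambda\sum_{j\in R:\,\tau_j<\tau}\ell_j)$, and output $\A(y)$. Let $b_i$ be its expected score on record $i$ when run on $S\setminus i$, so that $b(x)=\frac1n\sum_ib_i$.

\emph{Analysis.} Draw $S$ at rate $s$ and independent uniform times $\tau_1,\dots,\tau_n$. Apply Lemma~\ref{lem:ew} with $\nu=\nu_S$ and $J=S$. For $i\in S$ put $p_i=\E_{P_i}\ell_i$, and let $p_i'$ be the same quantity with $\nu_S$ replaced by $\nu_{S\setminus i}$.

Conditionally on $i\in S$, the measure defining $p_i'$ is exactly the one that the imputer uses on $S\setminus i$, with $\tau=\tau_i$. Hence $\E[p_i'\mid i\in S]=b_i$. By \eqref{eq:env}, passing from $\nu_{S\setminus i}$ to $\nu_S$ multiplies the unnormalized integral of $\ell_i$ by at most $e^\eps$ and does not decrease that of $1-\ell_i$. Therefore $p_i\le\beta_\eps(p_i')$. By concavity,
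\[
\E\sum_{i\in S}\psi_\lambda(p_i)\le s\sum_i\psi_\lambda(\beta_\eps(b_i))\le sn\,\psi_\lambda\big(\beta_\eps(b(x))\big).
\]
Let $Q$ be any distribution on releases that does not depend on $S$. By \eqref{eq:env}, $\E_Q\log(dQ/d\nu_S)\le\KL(Q\|\M(x))+\eps(n-|S|)$. Taking expectations in Lemma~\ref{lem:ew} and dividing by $sn$ gives
\begin{equation}\label{eq:Q}
\lambda\E_Q\Ls-\psi_\lambda\big(\beta_\eps(b(x))\big)\le\frac{\eps(1-s)}s+\frac{\KL(Q\|\M(x))}{sn}.
\end{equation}
The choice $Q=\M(x)$ proves \eqref{eq:pure}. Suppose that the high-probability inequality failed on an event of probability greater than $e^{-un}$. Conditioning $\M(x)$ on that event would give a $Q$ with $\KL(Q\|\M(x))<un$ that violates \eqref{eq:Q}.

For (i), put $C=\eps(1-s)/s$, take $\lambda=\sqrt{8C}$, and use Hoeffding's lemma. For (ii), average \eqref{eq:pure} over $\D$, use concavity and monotonicity, and take the supremum over $\lambda$. For the last claim, note that $\psi_{\lambda+\eps}(b)=\psi_\lambda(\beta_\eps(b))+\psi_\eps(b)$. Thus $(\lambda+\eps)a-\psi_{\lambda+\eps}(b)\le C+\eps=\eps/s$ for all $\lambda>0$. Parameters in $(0,\eps]$ contribute at most $\eps$ to the supremum defining $\kl_+$.
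\end{proof}

\section{DP-SGD and Approximate DP Proofs}\label{app:sgd}

\subsection{A Two-Stage Imputer}

Fix $0\le t<s$. Give the records independent uniform times $\tau_i\in[0,1]$, and put $S_1=\{i:\tau_i\le t\}$ and $S_2=\{i:t<\tau_i\le s\}$.

\begin{lemma}\label{lem:two}
Fix a rule that computes a probability measure $\nu$ on releases from $(S_1,x_{S_1})$ and fresh randomness. There is an imputer at rate $s$ such that, for every $x$,
\[
\E\log\int e^{\lambda\sum_{i\in S_2}\ell_i}\,d\nu\le(s-t)n\,\psi_\lambda(b(x)).
\]
Consequently, for every fixed distribution $Q$ on releases,
\begin{equation}\label{eq:two}
\lambda\E_Q\Ls-\psi_\lambda(b(x))\le\frac{\E\,\KL(Q\|\nu)}{(s-t)n}.
\end{equation}
\end{lemma}

\begin{proof}
The imputer gives its polled records independent uniform times in $[0,s]$ and builds $\nu$ from those with time at most $t$. It draws $\tau$ uniformly from $[t,s]$. It then runs $\A$ on a sample from the probability measure proportional to $\nu\exp(\lambda\sum_{j:\,t<\tau_j<\tau}\ell_j)$.

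Apply Lemma~\ref{lem:ew} with $J=S_2$. Conditionally on $i\in S_2$, the time $\tau_i$ is uniform on $[t,s]$. Independently, the other records with time at most $s$ form a poll at rate $s$, with uniform times in $[0,s]$. So $P_i$ is distributed as the imputer's measure when $i$ is held out. Since $\Pr[i\in S_2]=s-t$, concavity of $\psi_\lambda$ gives the first claim. The second inequality of Lemma~\ref{lem:ew} then gives \eqref{eq:two}.
\end{proof}

\subsection{Training on a Duplicated Sample}

Fix a noisy-sum mechanism and a dataset $x$, and let $p$ be the density of the transcript. For a vector $W$ of nonnegative integers, let $q_W$ be the transcript density when record $i$ is present in $W_i$ copies. Each copy uses the query $g_{r,i}$ and is sampled independently in each round.

\begin{lemma}[Duplication]\label{lem:dup}
Let $W_1,\dots,W_n$ be i.i.d., bounded, nonnegative integers with mean $1$ and variance $\omega>0$. For every fixed distribution $Q$ on releases, with $K=\KL(Q\|p)$,
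\[
\E_W\KL(Q\|q_W)\le K+\frac\omega2\Big(\mu\sqrt n+\frac{\sqrt K}{\sigma}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Put $c=\omega/(2\sigma^2)$, $\eta=\min\{\gamma,\gamma^2e^{1/\sigma^2}\}$ and $\Xi(y)=\E_W\log(p(y)/q_W(y))$. Fix $\kappa\in(0,1)$ and let $\theta=\kappa/c$. We will show that
\begin{equation}\label{eq:mgf}
\log\E_{p}\,e^{\theta\Xi}\le nT\eta\,\frac{\kappa}{1-\kappa}.
\end{equation}
The Donsker--Varadhan inequality then gives
\[
\E_W\KL(Q\|q_W)=K+\E_Q\Xi\le K+c\Big(\frac K\kappa+\frac{nT\eta}{1-\kappa}\Big).
\]
The infimum over $\kappa$ is $K+c(\sqrt K+\sqrt{nT\eta})^2$. Since $T\eta=\sigma^2\mu^2$, this is the claimed bound.

Both $p$ and $q_W$ factor over rounds, so $\Xi$ is a sum of one term per round. By the tower property, it suffices to prove \eqref{eq:mgf} for one round with the past fixed. Rescale so that the noise has the standard Gaussian density $\varphi$, and so that record $i$ contributes a vector $v_i$ with $\|v_i\|\le1/\sigma$.

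\emph{Step 1: a class of functions.} Let $\mathcal H$ consist of the functions $H:\mathbb R^d\to(0,\infty)$ for which $\log H(y)+\|y\|^2/2$ is convex. It contains $\varphi$. It is closed under translations, positive linear combinations, weighted geometric means, and pointwise suprema that are finite. For $H\in\mathcal H$ and $\Lambda(y)=H(y-v)/H(y)$, we have
\begin{equation}\label{eq:extrap}
H(y-kv)\ge H(y)\,\Lambda(y)^k\,e^{-k(k-1)\|v\|^2/2},\qquad k=0,1,2,\dots
\end{equation}
Indeed, $k\mapsto\log H(y-kv)+k^2\|v\|^2/2$ is convex on $\mathbb R$, so outside $(0,1)$ it lies above the line through its values at $0$ and $1$.

\emph{Step 2: adding one record.} Let $p_i$ and $q_{i,W}$ be the two densities when only records $1,\dots,i$ contribute. Let $G_i=\exp(\E_W\log q_{i,W})$, which belongs to $\mathcal H$. Write $v=v_i$, and fix $y$ and $\pi\in[0,1]$. If $\gamma=1$, we take $\pi=1$ throughout.

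Given $W_i=w$, the density $q_{i,W}$ is a $\mathsf{Bin}(w,\gamma)$ mixture of the translates $q_{i-1,W}(\cdot-kv)$. Jensen's inequality gives
\[
\log q_{i,W}(y)\ge\E_{k\sim\mathsf{Bin}(w,\pi)}\log q_{i-1,W}(y-kv)-w\,\kl(\pi\|\gamma).
\]
Average over $W_1,\dots,W_{i-1}$, apply \eqref{eq:extrap} to $G_{i-1}$, and then average over $W_i$. Since $\E k=\pi$ and $\E\,k(k-1)=\omega\pi^2$, we obtain
\begin{equation}\label{eq:G}
\log G_i(y)\ge(1-\pi)\log G_{i-1}(y)+\pi\log G_{i-1}(y-v)-\kl(\pi\|\gamma)-c\pi^2.
\end{equation}
On the other hand, $p_i(y)=(1-\gamma)p_{i-1}(y)+\gamma p_{i-1}(y-v)$. For the particular value $\pi=\gamma p_{i-1}(y-v)/p_i(y)$, this yields
\begin{equation}\label{eq:p}
\log p_i(y)=(1-\pi)\log p_{i-1}(y)+\pi\log p_{i-1}(y-v)-\kl(\pi\|\gamma).
\end{equation}
Define $H_0=\varphi$ and
\[
H_i(y)=\max_\pi\ H_{i-1}(y)^{1-\pi}\,H_{i-1}(y-v_i)^{\pi}\,e^{-\kl(\pi\|\gamma)+\kappa\pi^2}.
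\]
Each $H_i$ belongs to $\mathcal H$. Multiply \eqref{eq:p} by $1+\theta$ and subtract $\theta$ times \eqref{eq:G}. By induction, $p_i^{1+\theta}G_i^{-\theta}\le H_i$. Hence $\E_pe^{\theta\Xi}\le\int H_n$.

\emph{Step 3: the mass of $H_i$.} Put $H=H_{i-1}$, $\Lambda=H(\cdot-v)/H$, $D=1-\gamma+\gamma\Lambda$ and $\pi_0=\gamma\Lambda/D$. Then $\pi\log\Lambda-\kl(\pi\|\gamma)=\log D-\kl(\pi\|\pi_0)$. By Pinsker's inequality,
\[
\kappa\pi^2-\kl(\pi\|\pi_0)\le\kappa\pi^2-2(\pi-\pi_0)^2\le\frac{2\kappa}{2-\kappa}\,\pi_0^2\le\pi_0^2\log\frac1{1-\kappa}.
\]
Since $\pi_0^2\le1$, convexity of the exponential gives
\[
H_i\le HD\Big(1+\frac{\kappa}{1-\kappa}\,\pi_0^2\Big).
\]
Translation invariance gives $\int H\Lambda=\int H$. Therefore $\int HD=\int H$ and $\int HD\pi_0^2\le\int HD\pi_0=\gamma\int H$. Also, $1/D\le1-\gamma+\gamma/\Lambda$ by convexity, so
\[
D\pi_0^2\le\gamma^2\big((1-\gamma)\Lambda^2+\gamma\Lambda\big).
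\]
Inequality \eqref{eq:extrap} with $k=2$ gives $\int H\Lambda^2\le e^{\|v\|^2}\int H$. Combining the two estimates, $\int HD\pi_0^2\le\eta\int H$. Thus $\int H_n\le(1+\eta\kappa/(1-\kappa))^n$, which proves \eqref{eq:mgf} for one round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Take $t=s/2$. Let $W_i=0$ for $i\notin S_1$. For $i\in S_1$, let $W_i$ be an independent unbiased rounding of $1/t$ to a neighboring integer. The $W_i$ are i.i.d.\ with mean $1$ and variance at most $1/t+t/4-1\le2/s$. The measure $\nu=q_W$ can be computed from $x_{S_1}$. By \eqref{eq:two} and Lemma~\ref{lem:dup}, every $Q$ with $\KL(Q\|\M(x))\le un$ satisfies
\[
\lambda\E_Q\Ls-\psi_\lambda(b(x))\le\frac{2}{s^2}\Big(\mu+\frac{\sqrt u}\sigma\Big)^2+\frac{2u}{s}.
\]
All claims follow from this inequality as they followed from \eqref{eq:Q}, now with $C=2\mu^2/s^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:misspec}]
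Let $f_i(t)$ be the expected relative entropy, with respect to $\D_i'$, of the conditional law of $X_i$ given a rate-$t$ poll of the other records. It is nondecreasing in $t$ by convexity of relative entropy. The chain rule, applied in the order of independent uniform times, gives
\[
\KL(\D\|\D')=\sum_i\int_0^1f_i(t)\,dt\ge\frac12\sum_if_i(1/2).
\]
By the inequalities of Pinsker and Jensen,
\[
b_{1/2}(\D)\le b^*(\D')+\frac1n\sum_i\sqrt{f_i(1/2)/2}\le b^*(\D')+\sqrt{\KL(\D\|\D')/n}.
\]
Now apply Theorem~\ref{thm:sgd}(i) with $s=1/2$.
\end{proof}

\subsection{Approximate DP}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\nu$ be the output law of $\M$ when the $R=n-|S_1|$ records outside $S_1$ are replaced by a default value. By group privacy, the measure $M'=\min\{\M(x),e^{\eps R}\nu\}$ has mass $w\ge1-\delta_R$, where $\delta_R=\min\{1,Re^{\eps R-\rho n}\}$.

Put $F=\lambda\sum_{i\in S_2}\ell_i\in[0,\lambda n]$. Using $\log\int e^Fd\nu\ge0$, Jensen's inequality for $M'/w$, and $w\log w\ge w-1$, we get
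\begin{align*}
\log\int e^Fd\nu\ \ge\ w\log\int e^Fd\nu\ &\ge\ -w\eps R+w\log w+\int F\,dM'\\
&\ge\ \E_{\M(x)}F-\eps R-(1+\lambda n)\delta_R .
\end{align*}
The resulting inequality is trivial if $w=0$. Lemma~\ref{lem:two} now gives the theorem, with error term $(\lambda+1/n)\,\E\delta_R/(s-t)$. Since $R\sim\mathsf{Bin}(n,1-t)$ and $\rho>\eps(1-t)$, the law of large numbers shows that $\E\delta_R\to0$.
\end{proof}

\section{Tightness Proofs}\label{app:tight}

\subsection{Tools}

We use three published results. For the first two, let $V$ be a finitely supported random variable. Draw $\lceil e^{Rm}\rceil$ codewords, each consisting of $m$ independent copies of $V$, and send a uniformly chosen codeword through a memoryless channel.
\begin{itemize}
\item \emph{Shannon's random coding theorem.} If the channel output $Y$ has $I(V;Y)>R$, then the index of the codeword can be decoded with expected error probability tending to zero as $m\to\infty$.
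\item \emph{Wyner's soft covering lemma} (see~\cite{cuff}). If the channel output $E$ is finitely supported and $I(V;E)<R$, then the expected total variation distance between the output law and the law of $m$ independent copies of $E$ tends to zero.
\item \emph{List decoding}~\cite{bgm}. For all integers $1\le k<L$ and $h\ge1$, over every sufficiently large finite field there is a Reed--Solomon code of length $L$ and dimension $k$ with at most $h$ codewords in each Hamming ball of radius $\frac{h}{h+1}(L-k)$.
\end{itemize}

\begin{lemma}\label{lem:tv}
Let $s<s'$. If the rate-$s'$ polls of two priors $\D,\D'$ have total variation distance $\Delta$, then $b_s(\D)\le b_s(\D')+\Delta/(s'-s)$.
\end{lemma}

\begin{proof}
Thin a rate-$s'$ poll $S'$ to a rate-$s$ poll $S$. The statistic $\frac1{(s'-s)n}\sum_{i\in S'\setminus S}\ell_i(X_i,\I(S,X_S))$ is a randomized function of the larger poll. It lies in $[0,1/(s'-s)]$, and its mean is $\E\,b(X)$.
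\end{proof}

The next lemma is a private decoder. Fix $0<\eps'<\eps$ and $\xi\in(0,1)$, and let $F(r)=1/(1+\xi e^{\eps'r})$.

\begin{lemma}\label{lem:ramp}
Let $\mathcal C_1,\dots,\mathcal C_K$ be nonempty sets of datasets. Let $d_v(x)$ be the Hamming distance from $x$ to $\mathcal C_v$, and let $v^*(x)$ minimize it. Suppose that for all $x$,
\[
\sum_{v\ne v^*(x)}e^{-\eps'd_v(x)}\le\tfrac12\xi^2(1-e^{\eps'-\eps}).
\]
Output $v$ with probability $F(d_v(x))$, and output $\bot$ with the remaining probability. This is an $\eps$-DP mechanism, and on $\mathcal C_v$ it outputs $v$ with probability at least $1-\xi$.
\end{lemma}

\begin{proof}
Both $\log F$ and $\log(1-F)$ are $\eps'$-Lipschitz. This settles the outputs $v$. For $r\ge0$ we have $F(r)\le e^{-\eps'r}/\xi$ and $1-F(r)\ge\xi/2$. So the probability of $\bot$ equals $1-F(\min_vd_v(x))$ times a factor in $[e^{\eps'-\eps},1]$. It is therefore positive, and it changes by a factor of at most $e^\eps$ between neighbors. Finally, $F(0)\ge1-\xi$.
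\end{proof}

\subsection{Attacks from Hidden Channels}

A \emph{gadget} consists of a finitely supported letter $V$, a block $U=(U_1,\dots,U_L)$ of finite-valued payloads drawn conditionally on $V$, and a mechanism on $U$ with output $Y$. Let $E=(S,U_S)$ be a rate-$s$ poll of the block. The gadget's \emph{hidden rate} is $(I(V;Y)-I(V;E))/L$.

\begin{lemma}\label{lem:gadget}
If $0<b<a\le1$ and $s\cdot\kl(a\|b)$ is less than the hidden rate, then $(a,b)$ is attainable by running the gadget's mechanism independently on disjoint blocks.
\end{lemma}

\begin{proof}
After increasing $b$ slightly, we may assume that $b=j/q$ for integers $j<q$. Each record consists of a payload and a secret in $[q]$. The mechanism ignores the secrets. A guess specifies a $j$-element subset of $[q]$ for each record, and it scores one when that subset contains the secret.

Extend the letter to $V'=(V,C_1,\dots,C_L)$, where the $C_l$ are independent uniform $j$-element subsets. With probability $a$, draw the $l$th secret uniformly from $C_l$, and otherwise draw it uniformly from the complement. The secret is marginally uniform, and its mutual information with $C_l$ is $\kl(a\|b)$. So a poll $E'$ of the extended block satisfies
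\[
I(V';E')=I(V;E)+sL\,\kl(a\|b)<I(V;Y)=I(V';Y).
\]
The left side is a polynomial in the poll rate, so the strict inequality persists at some rate $s'>s$. Choose $R$ strictly between the two sides at rate $s'$.

Let $m=\lfloor n/L\rfloor$, and draw a codebook of $\lceil e^{Rm}\rceil$ words with $m$ extended letters each. The prior $\D$ picks a uniform codeword and generates each block from the corresponding letter. The fewer than $L$ leftover records are constant and score zero. By random coding, soft covering and Markov's inequality, some codebook has both of the following properties as $n\to\infty$.

First, the adversary decodes the codeword with probability $1-o(1)$. It outputs the subsets in that codeword and has success $a-o(1)$. Second, the rate-$s'$ poll is within $o(1)$ in total variation of a poll of the prior $\D'$ that uses fresh independent letters. Under $\D'$, the secrets are uniform, mutually independent, and independent of the payloads, so $b_s(\D')\le b$. Lemma~\ref{lem:tv} gives $b_s(\D)\le b+o(1)$.
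\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(i)]
Fix $s<s'<1$, $\eps'<\eps$, $\xi\in(0,1)$ and an integer $h\ge1$. For large $L$, put
\[
k=\lceil s'L\rceil,\qquad r=\Big\lfloor\frac{h(L-k)}{h+1}\Big\rfloor,\qquad K=\lfloor e^{\eps'r}/L\rfloor .
\]
Take the list-decodable Reed--Solomon code over a field with at least $K$ elements. For $K$ distinct field elements $v$, let $\mathcal C_v$ consist of the codewords whose polynomial has coefficient $v$ in degree $k-1$. The letter $V$ is uniform on these elements, and $U$ is uniform on $\mathcal C_V$.

Any $k-1$ payloads are independent of $V$. Therefore $I(V;E)\le\Pr[|S|\ge k]\log K=o(L)$.

The code has distance $L-k+1$, so every class other than a nearest one is at distance at least $(L-k)/2$ from $x$. At most $h$ classes are within distance $r$. Hence, uniformly in $x$,
\[
\sum_{v\ne v^*(x)}e^{-\eps'd_v(x)}\le he^{-\eps'(L-k)/2}+Ke^{-\eps'r}=o(1).
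\]
For large $L$, Lemma~\ref{lem:ramp} gives an $\eps$-DP mechanism, and Fano's inequality gives $I(V;Y)\ge(1-\xi)\log K-\log2$. The hidden rate is thus at least $(1-\xi)\eps'(1-s')\frac h{h+1}-o(1)$, which can be made arbitrarily close to $\eps(1-s)$. Running the mechanism on disjoint blocks preserves $\eps$-DP, so Lemma~\ref{lem:gadget} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(ii)]
Put $\alpha=\mu^2(1-s)/(es)$ and $d=\lfloor\alpha L\rfloor$. Fix a finitely supported real random variable $Z$, and let the letter consist of $d$ independent copies $Z_1,\dots,Z_d$. The payloads are the rows of an $L\times d$ sign matrix. Its columns are independent, and column $j$ is uniform among those with $K_j=\lfloor(L+Z_j\sqrt L)/2\rfloor$ positive entries. The mechanism releases $\sum_iU_i/\sqrt d+\mathcal N(0,\mu^{-2}I_d)$. With separate coordinates for separate blocks, this is a noisy-sum mechanism with $T=\gamma=1$ and parameter $\mu$.

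Both mutual informations are sums over columns, since the columns remain independent given $S$. Write $J(\varsigma)=I(Z;Z+\varsigma N)$ for a standard Gaussian $N$. After rescaling, coordinate $j$ of the release is $Z_j+O(L^{-1/2})$ plus Gaussian noise of variance $d/(L\mu^2)$. Thus
\[
I(V;Y)/d\to J(\varsigma_1),\qquad \varsigma_1^2=\alpha/\mu^2 .
\]

In the poll of one column, the numbers of positive and negative entries form a sufficient statistic. Given $Z_j$, they are independent with laws $\mathsf{Bin}(K_j,s)$ and $\mathsf{Bin}(L-K_j,s)$. Add independent uniform $[0,1)$ variables, which loses no information. Then subtract $sL/2$ and divide by $\sqrt{Ls(1-s)/2}$. By the local central limit theorem and Scheff\'e's lemma, the pair converges in total variation to two independent unit-variance Gaussians with means $\pm Z_j\sqrt{s/(2(1-s))}$. For a fixed finitely supported input, mutual information is continuous in total variation. Hence
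\[
I(V;E)/d\to J(\varsigma_2),\qquad \varsigma_2^2=(1-s)/s=e\,\varsigma_1^2 .
\]
The hidden rate therefore tends to $\alpha(J(\varsigma_1)-J(\varsigma_2))$.

If $Z$ were Gaussian with variance $\tau$, the difference would be $\frac12\log\frac{1+\tau/\varsigma_1^2}{1+\tau/\varsigma_2^2}$, which tends to $1/2$ as $\tau\to\infty$. Mutual information across a Gaussian channel is continuous under $L^2$ convergence of the input, so finite quantizations come arbitrarily close to this value. The hidden rate can thus be made arbitrarily close to $\mu^2(1-s)/(2es)$. Apply Lemma~\ref{lem:gadget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(iii)]
Non-attainability follows from Theorem~\ref{thm:pure}(ii), because $\kl(1\|1/q)=\log q$.

The sufficient condition says that $1/q+e^{-\eps}<q^{-s}$. Choose $\eps'<\eps$, $s'>s$ and $R$ with
\[
s'\log q<R<-\log(1/q+e^{-\eps'}).
\]
Draw $\lceil e^{Rn}\rceil$ independent uniform words in $[q]^n$. Since $R<\log q$, there is an $\alpha>0$ such that the expected fraction of words within distance $\alpha n$ of another word is $o(1)$. Let $\D$ be uniform on the words that remain after these are deleted. The deletion changes the prior by $o(1)$ in expected total variation. By soft covering and Lemma~\ref{lem:tv}, $b_s(\D)\le1/q+o(1)$ with probability $1-o(1)$.

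For fixed $x$, let $\Sigma(x)$ be the sum of $e^{-\eps'd(x,c)}$ over the original words $c$ with $d(x,c)\ge\alpha n/2$. It is a sum of independent terms in $[0,B]$, where $B=e^{-\eps'\alpha n/2}$. Its mean does not depend on $x$ and is at most $\lceil e^{Rn}\rceil(1/q+e^{-\eps'})^n=o(1)$. Since $\E e^{\Sigma(x)/B}\le e^{2\E\Sigma(x)/B}$,
\[
\Pr\big[\Sigma(x)>2\E\Sigma(x)+2Bn\log q\big]\le q^{-2n}.
\]
A union bound gives $\max_x\Sigma(x)=o(1)$ with probability $1-o(1)$. Every remaining word other than a nearest one is at distance at least $\alpha n/2$ from $x$. So Lemma~\ref{lem:ramp} applies with the remaining words as singleton classes, and it recovers the whole dataset with probability at least $1-\xi$.
\end{proof}

\subsection{Approximate and Gaussian DP}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
(i) Choose $\eps'<\eps$, $s'>s$ and $h$ with $\rho<\eps'(1-s')\frac h{h+1}$. Take the code and radius $r$ from the proof of Theorem~\ref{thm:tight}(i), with $L=n$ and field size $q\ge n$. Let $\D$ be uniform on the code. Any $k$ coordinates are independent and uniform, so $b_s(\D)\le1/q+\Pr[|S|\ge k]=o(1)$.

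The mechanism outputs each codeword $c$ with $d(x,c)\le r$ with probability $F(d(x,c))$, and otherwise outputs $\bot$. The codewords other than a nearest one have total probability $o(1)$, and $F(r)=o(1)$. Hence the probability of $\bot$ is $(1+o(1))(1-F(\min_cd(x,c)))$, uniformly in $x$. For large $n$, its ratio between neighbors is at most $e^\eps$.

A codeword output has ratio at most $e^{\eps'}$ between neighbors $x$ and $x'$, unless $d(x,c)=r$ and $d(x',c)=r+1$. There are at most $h$ such codewords, and for large $n$ their total probability is at most $he^{-\eps'r}/\xi\le e^{-\rho n}$. The mechanism is therefore $(\eps,e^{-\rho n})$-DP. On a codeword, it outputs that codeword with probability at least $1-\xi$.

(ii) Let $q\in[n,2n]$ be prime and put $r=\lceil4\sqrt{n\log q}/\mu\rceil$. Let $\D$ be uniform on a Reed--Solomon code over $\mathbb F_q$ with length $n$, dimension $n-2r+1$ and distance $2r$. Since $r=o(n)$, we again have $b_s(\D)=o(1)$. The relative entropy of $\D$ with respect to the uniform distribution is $(2r-1)\log q$.

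The query has one coordinate for each codeword $c$, equal to $\max\{0,r-d(x,c)\}$. If the coordinates $c$ and $c'$ are each nonzero on at least one of two neighboring datasets, then $d(c,c')\le2r-1$, so $c=c'$. The query thus has Euclidean sensitivity at most one, and adding $\mathcal N(0,\mu^{-2}I)$ is $\mu$-GDP. On a codeword, the corresponding coordinate is $r$ and all others are zero. The largest noisy coordinate is the wrong one with probability at most $q^ne^{-\mu^2r^2/4}\le q^{-3n}$.
\end{proof}

\subsection{Simulating a Poll Privately}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Draw $S$ and the imputer's coins independently of the data. Consider the $N=m^{|S|}$ candidate guesses $\I(S,w)$ for $w\in\X^S$. Counting only the records outside $S$, the candidate with $w=x_S$ has expected total score at least $(1-s)n\,b(x)$.

The exponential mechanism~\cite{mt} picks a candidate $z$ with probability proportional to $\exp(\eps n\Ls(x,z)/2)$. It is $\eps$-DP, and its expected total score is within $2(\log N)/\eps$ of the best candidate's. Since $\E\log N=sn\log m$, the first inequality follows.

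For the second, let record $i$ contribute the standard basis vector indexed by $(i,x_i)$, with $T=\gamma=1$ and $\sigma=1/\mu$. Then $\sum_{i,w}Y_{i,w}\,\ell_i(w,z)$ equals $n\Ls(x,z)$ plus a centered Gaussian of variance at most $nm/\mu^2$. The adversary picks the candidate with the largest estimate. Its expected loss is at most the expected maximum of $N$ such Gaussians, which is at most $\sqrt{2nm\log N}/\mu$. Averaging over $S$ with Jensen's inequality proves the claim.

The three outer limits exist by monotonicity. Letting $s\to0$ in the two inequalities shows that the first two limits are at least the third. For the reverse inequalities, fix $s<1$ and let $\eps\to0$ in Theorem~\ref{thm:pure}(i), or $\mu\to0$ in Theorem~\ref{thm:sgd}(i). Then let $s\to0$.
\end{proof}

\section{Relation to Existing Frameworks}\label{app:related}

\subsection{Multi-Target Bounds}

Steinke, Nasr and Jagielski~\cite{snj} bound the number of correct guesses of independent membership bits, and Mahloujifar, Melis and Chaudhuri~\cite{mmc} treat $f$-DP. Swanberg et al.~\cite{swanberg} extend the approach to product priors and decomposable metrics. We take our attack model and the function $\beta_\eps$ from their work. For product priors and pure DP, their stochastic domination conditional on the release is stronger than our tail bound. Lampert et al.~\cite{lampert} prove max-information bounds for private learning algorithms, including a streaming form of DP-SGD on independent samples.

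\subsection{Privacy Under Dependence}

Kifer and Machanavajjhala~\cite{nfl} show that dependence defeats comparisons with the prior. Ghosh and Kleinberg~\cite{gk} restore such comparisons for each individual under structural assumptions on the prior. Kontorovich, Sadigurschi and Stemmer~\cite{kss} prove generalization with an additive loss that measures how much all the other records reveal about one record. That loss is already large for uniform bits conditioned on their parity. For the same prior, $b_s\to1/2$ at every fixed $s<1$, so our bounds remain informative.

\subsection{Sample-Based Baselines}

Comparing a release with a random sample is an idea of Gehrke, Lui and Pass~\cite{glp}. Their zero-knowledge privacy requires the whole release to be simulable from aggregate information such as a small sample, which is a stronger requirement than DP. We ask only that the attack's decomposable score be matched, and we show that pure DP and DP-SGD already provide this. Lu and Sridharan~\cite{lu} measure the extra predictive power that a release gives an attacker who holds part of the data, such as a random shard, and analyze estimators defined by moment conditions.

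\subsection{Sources of Our Techniques}

Lemma~\ref{lem:ew} is the standard progressive-mixture argument~\cite{catoni}, and the use of random arrival times parallels the pinning lemma~\cite{montanari,rt}. A pure DP bound with right side $\eps/s$ can be obtained by combining this argument with the $\eps n$ max-information bound~\cite{maxinfo}, in the spirit of~\cite{bns}. Our sharper form uses the lower envelope, a conditional version of the privacy blanket~\cite{blanket}.

Negrea et al.~\cite{negrea} forecast noisy gradient steps from a random subset of the data. For full batches and $Q=p$, Lemma~\ref{lem:dup} reduces to a variance computation like theirs. Their minibatch analysis conditions on the batch indices, whereas ours keeps them hidden and so retains amplification by sampling.

Lemma~\ref{lem:gadget} is a wiretap coding argument~\cite{wyner,ck}, and the pure DP gadget uses polynomial secret sharing~\cite{shamir}. De~\cite{de} and Rogers et al.~\cite{rrst} showed that approximate DP can leak a large amount of information under code-like priors. Theorem~\ref{thm:fail} builds on that idea, using list decoding to reach the threshold of Theorem~\ref{thm:approx}. Private selection among guesses indexed by small samples, as in Theorem~\ref{thm:converse}, follows~\cite{blr}.

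\end{document}
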